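# Finding Basic Solutions by Recursive Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beling and Megiddo showed that a solution of an $m\times n$ linear system in standard form can be turned into a basic solution in $O(m^{\frac{3-\delta}{2-\delta}}n)$ arithmetic operations, provided that $k\times k$ matrices can be multiplied in $O(k^{2+\delta})$ operations, where $0\le\delta<2$. We give a short, self-contained proof. It rests on one recursion, which composes Gaussian elimination steps, and it needs no initial basis, matrix inversion, or dynamic data structure. For $m\le n$ and fixed $\delta>0$, the same hypothesis gives the bound $O(m^{1+\delta}n)$, which implies theirs and is smaller when $\delta<1$.

**Key Words:** Arithmetic complexity, basic solutions, Carathéodory's theorem, Gaussian elimination, fast matrix multiplication.

## 1. Introduction

Let $A$ be a real $m\times n$ matrix, and suppose that we know a solution $x$ of the system

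$$Ax=b,\qquad x\ge 0 .$$

The *basis crashing* problem asks for a *basic* solution, that is, one whose positive components correspond to linearly independent columns of $A$. We work in exact arithmetic and count additions, subtractions, multiplications, divisions, and comparisons. The rows of $A$ are usually assumed to be independent. We need only the consequence $m\le n$, and only for the final operation count.

Ordinary pivoting solves the problem in $O(m^2n)$ operations. Write $T(k)$ for the cost of a $k\times k$ matrix product, and suppose that $T(k)=O(k^{2+\delta})$. Beling and Megiddo [3, Theorem 3.7] obtained the bound $O(m^{\frac{3-\delta}{2-\delta}}n)$. They pivot on $r$ columns at a time and then update a basis inverse, using the Sherman–Morrison–Woodbury formula and the reduction of inversion to multiplication. A second algorithm finds the initial basis, and $r$ is tuned to balance two costs.

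The simplest later treatment we know is that of van den Brand [4, Section 4.2]. He keeps the ordinary pivoting algorithm and maintains its tableau in a data structure. The work is then done by a reduction from matrix formulas to dynamic matrix inversion, together with Sankowski's algorithm [10] for the latter problem.

The proof in this note uses matrix multiplication as its only subroutine and appeals to no other result. We record four properties of a single elimination step. These properties force the resulting solution to be basic, and they are preserved when steps are composed. Composing the steps by halving gives the bound $O(m^{1+\delta}n)$ for fixed $\delta>0$ (Theorem 3.4). The theorem of Beling and Megiddo, including the case $\delta=0$, follows at once (Corollary 3.5).

The ingredients are known. Eliminating on a basis of the null space, with pivots chosen by a ratio test, is the method of Tchernychova [11] (see also [8, Algorithm G.1]), where it has cubic cost. The two-sided ratio test that we use appears in [2, equation (9)]. Artificial variables and batches of columns both occur in [3]. Halving is the standard device of fast triangular factorization [6, 12]. A related amortized bound of $O(k^{1+\delta})$ per update is known for dynamic inversion when the positions of updates and queries are given in advance [5], and Anand and Chen [1] use it to carry out a constrained walk. Our contribution is the combination and its short proof. We have not seen the bound of Theorem 3.4 stated for basis crashing.

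Our notation is as follows. The $j$-th unit vector is $e_j$, and $\operatorname{supp}(x)=\{j: x_j\ne0\}$. For a set of indices $L$, we write $Y_L$ for the columns of a matrix $Y$ indexed by $L$, and $Y^L$ for the rows indexed by $L$. The corresponding subvector of $x$ is $x_L$. The column vector formed by stacking $x$ above $y$ is $(x,y)$.

## 2. Standard elimination

The classical way to shrink the support of a solution $x$ is to move along a null vector $z$ of the constraint matrix until a component vanishes. We regard this move as a linear map $P$, so that it can also be applied to the null vectors not yet used. The following definition lists what we need from $k$ such moves.

**Definition 2.1.** Let $Z$ be a $p\times k$ matrix and let $x\in\mathbb R^p$, $x\ge0$. An *elimination* for $(Z,x)$ is a pair $(P,L)$, consisting of a $p\times p$ matrix $P$ and a set $L$ of at most $k$ indices, such that

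(a) $PZ=0$;

(b) $MP=M$ for every matrix $M$ with $MZ=0$;

(c) $Pe_j=e_j$ for every $j\notin L$;

(d) $Px\ge0$ and $\operatorname{supp}(Px)\subseteq\operatorname{supp}(x)\setminus L$.

For one column, an elimination is supplied by a ratio test.

**Algorithm 2.2.** The input is a pair of vectors $z,x\in\mathbb R^p$ with $x\ge0$.

**Step 1.** If $z=0$, return $(I,\emptyset)$.

**Step 2.** Choose $\ell\in\operatorname{supp}(z)$ so that $x_\ell/|z_\ell|$ is as small as possible. Return

$$P=I-\frac{z\,e_\ell^T}{z_\ell},\qquad L=\{\ell\}.$$

The output is an elimination for $(z,x)$. This is clear if $z=0$. Otherwise, (a), (b), and (c) can be read from the formula for $P$. For (d), the choice of $\ell$ gives

$$|(Px)_j-x_j|=\frac{x_\ell}{|z_\ell|}\,|z_j|\le x_j\qquad\text{for every } j .$$

Thus $Px\ge0$, and zero components of $x$ remain zero. Also $(Px)_\ell=0$, which completes (d).

Because zero components remain zero, we may add artificial variables of value zero and never have to remove them. The advantage is that the null space of $[A\ \ I]$ is known without any computation.

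**Proposition 2.3.** *Let $A$ be any $m\times n$ matrix, let $x\ge0$ satisfy $Ax=b$, and let $(P,L)$ be an elimination for $(Z,\tilde x)$, where*

$$Z=\begin{bmatrix}I\\-A\end{bmatrix}\in\mathbb R^{(n+m)\times n},\qquad \tilde x=(x,0)\in\mathbb R^{n+m}.$$

*Then $P\tilde x=(y,0)$, where $y$ is a basic solution of the system.*

*Proof:* By (d), $P\tilde x$ has the form $(y,0)$ with $y\ge0$. The matrix $M=[A\ \ I]$ satisfies $MZ=0$, so (b) gives $Ay=MP\tilde x=M\tilde x=b$.

Suppose that $Aw=0$ and $\operatorname{supp}(w)\subseteq\operatorname{supp}(y)$. Then $Zw=(w,0)$, and by (d) this vector vanishes on $L$. By (c) and then (a), we have $Zw=PZw=0$, so $w=0$. Hence the columns of $A$ indexed by $\operatorname{supp}(y)$ are independent. ∎

## 3. Recursion using fast matrix multiplication

It remains to compute an elimination quickly. We eliminate the first half of the columns, apply the resulting map to the rest of the data, and eliminate the second half. In view of (c), an elimination $(P,L)$ is always stored as the set $L$ together with the columns $P_L$.

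**Algorithm 3.1.** The input is a $p\times k$ matrix $Z$ with $1\le k\le p$, and a vector $x\in\mathbb R^p$ with $x\ge0$.

**Step 1.** If $k=1$, return the output of Algorithm 2.2. Otherwise write $Z=[Z_1\ \ Z_2]$, where the two parts have $k_1=\lceil k/2\rceil$ and $k_2=\lfloor k/2\rfloor$ columns.

**Step 2.** Recursively find an elimination $(P_1,L_1)$ for $(Z_1,\,x)$.

**Step 3.** Recursively find an elimination $(P_2,L_2)$ for $(P_1Z_2,\,P_1x)$.

**Step 4.** Return $P=P_2P_1$ and $L=L_1\cup L_2$.

**Proposition 3.2.** *Algorithm 3.1 returns an elimination for $(Z,x)$. If $T(k)=O(k^{2+\delta})$ for a fixed $\delta>0$, it takes $O(pk^{1+\delta})$ operations.*

*Proof:* We prove validity by induction on $k$. The case $k=1$ was treated in Section 2. For $k\ge2$, the call in Step 3 is legitimate because $P_1x\ge0$. We have $|L|\le k_1+k_2=k$, and the four properties pass to the product:

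(a) $PZ=[\,P_2(P_1Z_1)\ \ \ P_2(P_1Z_2)\,]=0$.

(b) If $MZ=0$, then $MP_1=M$. Hence $M(P_1Z_2)=MZ_2=0$, so $MP_2=M$, and therefore $MP=M$.

(c) If $j\notin L$, both factors fix $e_j$.

(d) $P_2(P_1x)$ is nonnegative, and its support lies in $\operatorname{supp}(P_1x)\setminus L_2\subseteq\operatorname{supp}(x)\setminus L$.

We turn to the cost. Apart from its two recursive calls, the algorithm computes $P_1Z_2$, $P_1x$, and $P_L=P_2\,(P_1)_L$. Each is a product $P_iY$ in which $Y$ has at most $k$ columns, and by (c),

$$P_iY=Y+(P_i-I)_{L_i}\,Y^{L_i}.$$

After padding with zeros, the last term is a $p\times k$ matrix times a $k\times k$ matrix. Taking $k$ rows at a time, we obtain $P_iY$ in $\lceil p/k\rceil\,T(k)+O(pk)=O(pk^{1+\delta})$ operations. So there is a constant $c$, independent of $p$ and $k$, such that the total cost $W(k)$ satisfies

$$W(1)\le cp,\qquad W(k)\le W(k_1)+W(k_2)+cpk^{1+\delta}\quad(k\ge2).$$

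Put $\rho=(2/3)^\delta<1$. Since $k_1,k_2\le 2k/3$, we have $k_1^{1+\delta}+k_2^{1+\delta}\le\rho k^{1+\delta}$. Induction now gives $W(k)\le cpk^{1+\delta}/(1-\rho)$. ∎

By Propositions 2.3 and 3.2, a basis crashing problem with $m$ rows and $k\le2m$ columns can be solved in $O(m^{2+\delta})$ operations, whatever its rank. Indeed, $p=k+m\le3m$, and forming $Z$ and $P\tilde x$ takes only $O(m^2)$ operations. A wider problem is handled by taking in $m$ new columns at a time.

**Algorithm 3.3.** The input is an $m\times n$ matrix $A$ and a vector $x\ge0$ with $Ax=b$.

**Step 1.** Partition $\{1,\dots,n\}$ into $\lceil n/m\rceil$ groups of at most $m$ indices each. Set $S=\emptyset$.

**Step 2.** For each group $N$ in turn, let $C=S\cup N$. Use Algorithm 3.1 and Proposition 2.3 to find a basic solution $y$ of $A_Cy=A_Cx_C$, $y\ge0$, starting from $x_C$. Replace $x_C$ by $y$, and then set $S=C\cap\operatorname{supp}(x)$.

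**Step 3.** Return $x$.

**Theorem 3.4.** *Suppose that two $k\times k$ matrices can be multiplied in $O(k^{2+\delta})$ operations, for a fixed $\delta>0$. Then the $m\times n$ basis crashing problem with $m\le n$ can be solved in $O(m^{1+\delta}n)$ operations.*

*Proof:* After each round of Step 2, the vector $x$ still solves the system, the columns of $A_S$ are independent, and every index in $\operatorname{supp}(x)$ belongs to $S$ or to a group not yet treated. The final $x$ is therefore basic. Independence also gives $|S|\le m$, so $|C|\le2m$ in every round. Hence there are $\lceil n/m\rceil\le 2n/m$ rounds, each of cost $O(m^{2+\delta})$. ∎

We now recover the theorem of Beling and Megiddo. The range $0\le\delta<2$ below loses nothing, since $\delta<0$ is impossible and ordinary multiplication already gives $\delta=1$.

**Corollary 3.5.** *Suppose that $T(k)=O(k^{2+\delta})$, where $0\le\delta<2$. If $m\le n$, and in particular if $A$ has independent rows, then basis crashing takes $O(m^{\frac{3-\delta}{2-\delta}}n)$ operations.*

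*Proof:* Let $\gamma=1/(2-\delta)$. Then $\gamma>0$ and $\gamma-\delta=(1-\delta)^2/(2-\delta)\ge0$, so $T(k)=O(k^{2+\gamma})$. Apply Theorem 3.4 with $\gamma$ in place of $\delta$, and note that $1+\gamma=(3-\delta)/(2-\delta)$. ∎

The numerical bound $O(m^{1.62}n)$ in [3] comes from the estimate $T(k)=O(k^{2.38})$ of Coppersmith and Winograd [7]. Inserting the same estimate in Theorem 3.4 gives the following.

**Corollary 3.6.** *For $m\le n$, basis crashing takes $O(m^{1.38}n)$ operations.*

Better multiplication algorithms carry over directly. The exponent $9/4$ announced in [9] would give $O(m^{5/4+\epsilon}n)$ operations for every $\epsilon>0$. If the exponent of matrix multiplication is $2$, the bound becomes $O(m^{1+\epsilon}n)$, which is almost linear in the size of $A$.
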